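# Learning Local Languages by Unions of Automata

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper gives a short proof of the theorem of Yokomori and Kobayashi that strictly $k$-testable languages are learnable in the limit from positive data, using deterministic finite state automata updated in linear time. First, we build an automaton from the permitted prefixes, suffixes, and interior substrings so that each of them contributes a fixed piece, independent of all the others. We then obtain a learning algorithm that only adds the pieces of each example. One lemma, proved by inspecting a single run, suffices for convergence and for the $O(|\Sigma|km)$ update time, where $m$ is the maximum length of an example. At every stage, the conjectured language is that of the original algorithm.

**Index Terms**—Local languages, deterministic automata, identification in the limit, positive data, grammatical inference.

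## 1 Introduction

In grammatical inference, a learner sees examples of an unknown language and tries to find a finite description of it. Gold's model of *identification in the limit* [6] allows a new conjecture after every example and asks that the conjectures settle on one correct description. Positive examples alone do not suffice for the class of all regular languages [6], but they do for several subclasses [1], [2], [4].

Yokomori and Kobayashi [12] studied one such subclass, the strictly $k$-testable languages of McNaughton and Papert [11], and applied it to amino acid sequences. Their main result [12, Theorems 9 and 10] is that an algorithm $LA$, given $k$, learns a Deterministic Finite State Automaton (DFA) for any strictly $k$-testable language in the limit from positive data. Each update takes $O(|\Sigma|km)$ time, where $\Sigma$ is the alphabet and $m$ is the maximum length of an example.

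A proof of this result has two tasks. The first is to show that the sets of substrings collected from the examples converge. This is done in [12] through characteristic samples and reversible languages, but a short argument by finite chains is now standard [7], [10], and we use it. The second task is to turn the collected sets into a correct DFA and to maintain that DFA in linear time. The chain argument says nothing about this. In [12], it requires a DFA defined by cases, with exceptional states that come and go during learning.

In this article, we simplify the second task. We give a map $S\mapsto M(S)$ from triples of sets to DFAs such that

$$M(S\cup S')=M(S)\cup M(S').$$

Each of the three sets controls a different part of a run, so correctness can be read off that run. The identity above is itself the update procedure. The proof uses no earlier result.

Section 2 fixes the notation, and Section 3 contains the whole proof. Section 4 compares it with earlier work. The Appendix, which Section 3 does not need, transfers the result to the particular DFAs output in [12].

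## 2 Preliminaries

### 2.1 Basic Definitions and Notations

We fix a finite alphabet $\Sigma$ and an integer $k\ge1$. The null string is $\lambda$, and $lg(w)$ is the length of $w$. The *windows* of a string $w=a_1\cdots a_n$ with $n\ge k$ are

$$x_j=a_j\cdots a_{j+k-1}\qquad(1\le j\le r,\ \ r=n-k+1).$$

We call $x_1$ the *first* window, $x_r$ the *last* window, and each $x_j$ with $1<j<r$ an *interior* window.

As in [12], the transition mapping of a DFA may be partial. The language accepted by $M$ is $L(M)$. The union of two parts of the same DFA is formed by uniting their states, their transitions, and their final states.

### 2.2 Learning in the Limit From Positive Data

A *positive presentation* of a language $U$ is a sequence $w_1,w_2,\ldots$ whose set of terms is $U$. A learning algorithm holds a DFA $M_i$ after reading $w_i$. It *learns $U$ in the limit* if, on every positive presentation of $U$, there is an $n$ such that $L(M_n)=U$ and $M_i=M_n$ for all $i\ge n$. As in [12, Section 3.5], the conjecture is kept in memory, and the *update time* is the time needed to change $M_{i-1}$ into $M_i$. Following a pointer or indexing an array takes unit time.

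## 3 Learning Strictly Locally Testable Languages

### 3.1 Strictly $k$-Testable Languages

A *triple* is $S=(A,B,C)$ with $A,B,C\subseteq\Sigma^k$. Inclusion and union of triples are componentwise. For a string $w$ with windows $x_1,\ldots,x_r$, let

$$t(w)=(\{x_1\},\ \{x_r\},\ \{x_j\mid 1<j<r\}).$$

The *strictly $k$-testable languages* are the languages

$$L(S)=\{w\in\Sigma^k\Sigma^*\mid t(w)\subseteq S\}.\tag{1}$$

Thus $A$, $B$, and $C$ list the permitted first, last, and interior windows. This is the definition in [12, Section 3.1], with its convention of leaving out strings shorter than $k$. (The bracketed triples of [12] list $\Sigma^k-C$ in place of $C$.) We do not require $k$ to be the least possible value for the language.

### 3.2 DFA Associated With a Triple

Let $\#$ be a new symbol. We first define a deterministic transition graph $W$ that depends only on $\Sigma$ and $k$. Its states are the strings over $\Sigma$ of length at most $k$ and the strings $\#x$ with $x\in\Sigma^k$. Its initial state is $\lambda$. For $a,b\in\Sigma$, $y\in\Sigma^{k-1}$, and $u\in\Sigma^*$ with $lg(u)<k$, its transitions are

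$$u\xrightarrow{a}ua,\qquad by\xrightarrow{a}\#ya,\qquad \#by\xrightarrow{a}\#ya.$$

So $W$ remembers the current window and marks it with $\#$ unless it is the first. The run of a string $a_1\cdots a_n$ with windows $x_1,\ldots,x_r$ is

$$\lambda,\ a_1,\ a_1a_2,\ \ldots,\ x_1,\ \#x_2,\ \ldots,\ \#x_r.\tag{2}$$

For $S=(A,B,C)$, let $M(S)$ be the part of $W$ selected by three rules.

- **Rule A**, for each $x\in A$: take the path from $\lambda$ to $x$ and all transitions leaving $x$.
- **Rule B**, for each $x\in B$: take $x$ and $\#x$ as final states.
- **Rule C**, for each $x\in C$: take all transitions leaving $\#x$.

The states of $M(S)$ are $\lambda$, the final states, and the endpoints of the selected transitions. Being part of $W$, it is deterministic. What a rule selects depends only on its own $x$, and therefore

$$M(S\cup S')=M(S)\cup M(S').\tag{3}$$

LEMMA 1. *For every triple $S$, the DFA $M(S)$ accepts exactly $L(S)$.*

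PROOF. Strings shorter than $k$ are rejected, since no state shorter than $k$ is final. Any other string $w$ is accepted iff all transitions of its run (2) are present and the last state is final.

The transition entering the unmarked state $x_1$ is selected only by Rule A for $x_1$. That rule also selects the earlier transitions of the run and the one leaving $x_1$, if there is one. So this part of the run is present iff $x_1\in A$. The remaining transitions leave the states $\#x_j$ with $1<j<r$, and they are present iff all these $x_j$ are in $C$. The last state, $x_r$ or $\#x_r$, is final iff $x_r\in B$. Together, these conditions say that $t(w)\subseteq S$. □

### 3.3 Learning Algorithm

The algorithm $UA$ (union algorithm) is given in Fig. 1. It does not construct $W$ and does not test membership.

> **Input:** $k$ and a positive presentation $w_1,w_2,\ldots$
>
> **Output:** DFAs $M_0,M_1,\ldots$
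>
> **Procedure**
>
> let $M_0$ consist of the nonfinal state $\lambda$ alone;
>
> **for** $i=1,2,\ldots$, obtain $M_i$ from $M_{i-1}$ by applying Rule A to the first window of $w_i$, Rule B to its last window, and Rule C to each of its interior windows.

Fig. 1. Learning algorithm ($UA$).

In other words, $M_i=M_{i-1}\cup M(t(w_i))$. By (3),

$$M_i=M(S_i),\qquad\text{where } S_i=t(w_1)\cup\cdots\cup t(w_i).\tag{4}$$

The standard chain argument now gives Theorem 2.

THEOREM 2. *Let $U$ be strictly $k$-testable. On any positive presentation of $U$, the language $L(M_i)$ is the smallest strictly $k$-testable language containing $w_1,\ldots,w_i$. The algorithm $UA$ learns $U$ in the limit.*

PROOF. By (4) and Lemma 1, $L(M_i)=L(S_i)$. By (1), a language $L(S)$ contains $w_1,\ldots,w_i$ iff $S_i\subseteq S$, and then it contains $L(S_i)$. This proves the first statement. In particular, $L(M_i)\subseteq U$.

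There are finitely many triples, so the chain $S_1\subseteq S_2\subseteq\cdots$ is constant from some $n$ on. By (4), so is the sequence $M_i$. Every $w\in U$ is presented at some stage, whence $t(w)\subseteq S_n$. Thus $U\subseteq L(M_n)$. □

EXAMPLE 1. Let $\Sigma=\{a,b\}$ and $k=2$. The example $w_1=aa$ selects the transitions

$$\lambda\xrightarrow{a}a\xrightarrow{a}aa,\qquad aa\xrightarrow{a}\#aa,\qquad aa\xrightarrow{b}\#ab$$

and the final states $aa$ and $\#aa$. Hence $L(M_1)=\{aa,aaa\}$. The example $w_2=aabbaa$ adds the transitions leaving $\#ab$, $\#bb$, and $\#ba$. Now $M_2$ accepts $aa+aa(b^+a)^*a$, the language of [12, Example 1]. A third example $w_3=aaaa$ adds only the two transitions leaving $\#aa$.

### 3.4 Time Analysis of $UA$

We store the states in a trie over $\Sigma\cup\{\#\}$, indexed by their names. A node has a bit for finality, an array of children, and an array of transitions. An array is allocated, in $O(|\Sigma|)$ time, when it is first written to. Initially the trie consists of its root.

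THEOREM 3. *The algorithm $UA$ processes an example $w$ in $O(|\Sigma|k\,lg(w))$ time. In particular, its update time is $O(|\Sigma|km)$.*

PROOF. Names have length at most $k+1$, so a node and its ancestors are found or created in $O(|\Sigma|k)$ time. Write a window as $x=by$ with $b\in\Sigma$. A rule for $x$ touches only the nodes $x$, $\#x$, and $\#y$, their ancestors, and the $|\Sigma|$ children $\#ya$ of $\#y$. It writes to $O(k)$ arrays, so it takes $O(|\Sigma|k)$ time. The example $w$ calls for at most $lg(w)+1$ applications of rules. □

*Note:* Targets containing strings shorter than $k$ need one more rule: for such an example $w$, take the path from $\lambda$ to $w$ and make $w$ final. There are finitely many such strings. The rule touches only states shorter than $k$, so the argument of Lemma 1 for longer strings is unchanged.

## 4 Discussion

### 4.1 Related Works

The proof of Yokomori and Kobayashi uses Lemmas 1–8 and 13 of [12], together with Angluin's characteristic samples for reversible languages [2]. The triples $S_i$ and the idea of storing windows in a tree are taken from that paper. The tree there is assumed to be complete from the start, while ours needs no preprocessing.

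Learning by accumulating substrings goes back at least to García and Vidal [4] and to García, Vidal, and Oncina [5]. Their DFA has a transition for each permitted substring, so its transitions also accumulate one substring at a time. Their definition, however, tests all windows against one set, including the first and the last. As pointed out in [12, Section 5.1], this gives a different class for a given $k$. Automata that remember a sliding window are classical [11], [3], and we claim no novelty for $W$ itself.

The shortest convergence proofs known to us are those of Heinz [7], generalized by Heinz, Kasprzik, and Kötzing [8], and of Linard, de la Higuera, and Vaandrager [10, Theorem 2]. Once (4) and Lemma 1 are available, our proof of Theorem 2 is their argument. For local languages, that argument concerns sets of substrings and supplies neither a DFA nor a way to update one. Indeed, [10] refers to earlier papers for efficient algorithms.

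Heinz and Rogers [9] learn the languages of subgraphs of a fixed DFA by keeping what the examples traverse. The idea of working inside one fixed graph is found there. Given Lemma 1, tracing paths in $W$ would also identify the target in the limit, but with different conjectures. In fact, no method that only traces paths, or merges their states, can produce the conjectures of $LA$. After the single example $a^k$, the conjectured language must be $\{a^k,a^{k+1}\}$. Such a method has at most $k$ transitions at that point, so an accepting run on $a^{k+1}$ would contain a cycle, and the language would be infinite. This is why our rules select more than the path of an example.

The simplest proof of the full result that we can assemble from these works combines the chain argument with the canonical DFA of [12]. The present proof removes three complications from that combination.

1. The canonical DFA has an extra state for each window in $(A\cap B)-C$, and its states, final states, and transitions are all defined by cases. Rules A–C have no cases.
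2. Its correctness proof [12, Lemma 6] treats the lengths $k$, $k+1$, and at least $k+2$ separately, with two alternatives for each. Lemma 1 treats them together.
3. Its updates must remove states and redirect transitions. In Example 1, for instance, $w_3$ removes the extra state of $aa$. The appeal to monotone growth in [12, Section 3.5] therefore needs a supplement, which the Appendix gives. For $M(S)$, monotone growth is identity (3).

### 4.2 Concluding Remarks

We have proved that strictly $k$-testable languages are learnable in the limit from positive data by DFAs, with the conjectured languages and the update time of [12]. The simplification comes from always keeping a first window apart from a later occurrence of the same window, even when the two states are equivalent. The set $A$ is then tested on entering a state, $C$ on leaving one, and $B$ on stopping. As the Appendix shows, the cases in the original construction arise from pruning this automaton and merging some of these pairs of states.

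## Appendix

We show that Theorems 2 and 3 also hold for $LA$ with its own choice of DFAs. In our notation, the canonical DFA $K(S)$ of [12, Section 3.3.1] is as follows.

Its states are the initial state $[\lambda]$, a state $[u]$ for each proper prefix $u$ of a member of $A$, a state $[x]$ for each $x\in A\cup B\cup C$, and a state $[\hat x]$ for each $x\in(A\cap B)-C$. A state $[x]$ or $[\hat x]$ is final iff $x\in B$. For $x\in A$, put $e(x)=[\hat x]$ if $x\in B-C$, and $e(x)=[x]$ otherwise. A path spelling $x$ leads from $[\lambda]$ through the prefix states to $e(x)$. For each window $x=by$ and letter $a$ with $ya\in B\cup C$, an $a$-transition leads to $[ya]$ from $e(x)$ if $x\in A$, and from $[x]$ if $x\in C$.

The algorithm $LA$ starts with the empty triple $S$ and always conjectures $K(S)$. It replaces $S$ by $S\cup t(w)$ whenever $K(S)$ rejects an example $w$.

LEMMA 4. *The DFA $K(S)$ accepts exactly $L(S)$.*

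PROOF. From $M(S)$, delete the states $x\in\Sigma^k-A$, which are unreachable. Delete also the states $\#x$ with $x\notin B\cup C$, which are nonfinal and have no outgoing transitions. For $x\in A\cap C$, merge $x$ and $\#x$, which have the same successors and the same finality. These steps preserve the language. Renaming each proper prefix $u$ as $[u]$, each $x\in A$ as $e(x)$, and each $\#x$ as $[x]$ gives $K(S)$. Now apply Lemma 1. □

THEOREM 5. *The $i$th conjecture of $LA$ is $K(S_i)$, and it accepts $L(M_i)$. The algorithm $LA$ learns every strictly $k$-testable language in the limit, with update time $O(|\Sigma|km)$.*

PROOF. By Lemma 4, $LA$ skips $w$ only when $S\cup t(w)=S$. Its $i$th conjecture is therefore $K(S_i)$, which accepts $L(S_i)=L(M_i)$. The proof of Theorem 2 shows that $S_i$ settles on a triple for the target.

The membership test takes $O(m)$ time. Store in a trie, at the node of each window, its membership in $A$, $B$, and $C$ and its at most two states. This time, allocate all arrays when a node is created. Adding a window $x$ to one component affects only the path spelling $x$, the states $[x]$ and $[\hat x]$, and the transitions incident with them. The path and the states take $O(|\Sigma|k)$ time. There are $O(|\Sigma|)$ possible transitions between these states and the states of the windows that can precede or follow $x$. Each is determined by the membership of its two windows in $A$, $B$, and $C$, so it is recomputed in $O(k)$ time by lookups that create no nodes. An example causes at most $m+1$ such additions. □
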